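\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\ball}[2]{\operatorname{ball}(#1;#2)}
\newcommand{\J}[1]{\mathrm J_{#1}}
\newcommand{\Pj}[1]{\mathrm P_{#1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
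\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\title{\textsf{A rigidity theorem for the closure-free range formula\\ of the Douglas--Rachford operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the Douglas--Rachford operator of two maximally monotone operators $A$ and $B$ on a real Hilbert space. If $A$ and $B$ are $3^*$ monotone, then $\ran(\Id-T)$ and $(\dom A-\dom B)\cap(\ran A+\ran B)$ have the same closure. Moursi showed that the two sets are equal when each operator is a constant plus the normal cone operator of a closed affine subspace. We prove a converse. Call a set tame if it has nonempty interior in its closed affine hull and this hull has finite dimension or finite codimension. If neither domain is tame, or neither range is tame, then equality survives all rotations and translations of $B$ only in Moursi's case. We then study the operators $A$ for which equality holds whenever $B$ is the normal cone operator of a closed linear subspace. We determine exactly which closed domains and ranges they can have, and we classify them among normal cone operators, linear relations, and diagonal operators on $\ell^2$ whose graph contains the origin.
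\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H05, 47H09; Secondary 52A07, 54E52, 90C25, 90C46.

\noindent{\bfseries Keywords:} Baire category, displacement map, Douglas--Rachford operator, linear relation, maximally monotone operator, polyhedral set, range.
}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
We write $\J{A}=(\Id+A)^{-1}$ for the resolvent. The objects of interest are the Douglas--Rachford operator and two sets attached to the pair $(A,B)$:
\begin{equation}
\boxed{T=T_{A,B}=\Id-\J{A}+\J{B}(2\J{A}-\Id),\quad D=\dom A-\dom B,\quad R=\ran A+\ran B.}
\end{equation}
They are related by (see \cite[(9)]{Moursi} and the references given there)
\begin{equation}\label{e:range}
\ran(\Id-T)=\menge{x-y}{(x,x^*)\in\gra A,\ (y,y^*)\in\gra B,\ x-y=x^*+y^*}\subseteq D\cap R.
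\end{equation}
In particular, $T$ has a fixed point exactly when $\zer(A+B)\neq\varnothing$. The condition $0\in D\cap R$ says only that the problem $0\in Ax+Bx$ and its dual are feasible.

The operator $A$ is \emph{$3^*$ monotone} if $\inf_{(x,x^*)\in\gra A}\scal{x-a}{x^*-a^*}>-\infty$ for all $a\in\dom A$ and $a^*\in\ran A$. Subdifferential operators have this property. For such operators the inclusion in \eqref{e:range} is nearly an equality. We denote by $\ri S$ the interior of a set $S$ relative to its closed affine hull.

\begin{fact}\label{f:near}
If $A$ and $B$ are $3^*$ monotone, then $\overline{\ran(\Id-T)}=\overline{D\cap R}$ and $\ri\ran(\Id-T)=\ri(D\cap R)$.
\end{fact}

In finite dimensions this is due to Bauschke, Hare and Moursi \cite{BHM}. In general, the first identity is due to Moursi \cite[Theorem~2.5(i)]{Moursi} and the second to B\`ui \cite[Theorem~14 and Remark~15(i)]{Bui}. Relative interiors may be empty, so Fact~\ref{f:near} need not place any given point in $\ran(\Id-T)$. One would like to have instead
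\begin{equation}\label{e:exact}
\boxed{\ran(\Id-T)=D\cap R,}
\end{equation}
under which primal and dual feasibility guarantee a solution.

Call $A$ \emph{flat} if $(\dom A-\dom A)\perp(\ran A-\ran A)$. By maximality, this means that $\gra A=(a+V)\times(a^*+V^\perp)$ for some vectors $a,a^*$ and some closed linear subspace $V$. Every monotone product set $S\times S^*$ satisfies $(S-S)\perp(S^*-S^*)$, so
\begin{equation}\label{e:flat}
\text{$A$ is flat}\quad\Leftrightarrow\quad\gra A=\dom A\times\ran A.
\end{equation}

\begin{fact}[Moursi {\cite[Proposition~2.2]{Moursi}}]\label{f:flat}
If $A$ and $B$ are flat, then \eqref{e:exact} holds.
\end{fact}

This result needs no interior points, no finite-dimensionality, and no information on the position of $B$ relative to $A$. To make the last point precise, let $\OO(X)$ be the group of surjective linear isometries of $X$, which we call rotations. A \emph{copy} of $B$ is an operator with graph
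\[
\menge{(c+Oy,\,c^*+Oy^*)}{(y,y^*)\in\gra B},\qquad\text{where $O\in\OO(X)$ and $c,c^*\in X$.}
\]
Copies inherit flatness. They also inherit $3^*$ monotonicity, cyclic, strong and paramonotonicity, cocoercivity and Lipschitz continuity. Any extension of Fact~\ref{f:flat} based on hypotheses of this kind would therefore apply to all copies of $B$ at once.

\medskip
\emph{Contribution.} We show how little room there is for such an extension. Call $S\subseteq X$ \emph{tame} if $\ri S\neq\varnothing$ and the closed affine hull of $S$ has finite dimension or finite codimension.
\begin{enumerate}
\item Suppose that neither $\dom A$ nor $\dom B$ is tame, or that neither $\ran A$ nor $\ran B$ is tame. Then \eqref{e:exact} holds for all copies of $B$ \emph{if and only if} $A$ and $B$ are flat (Theorem~\ref{t:main} and Corollary~\ref{c:main}). No other assumption is made on $X$, $A$ or $B$.
\item Call $A$ \emph{exact} if \eqref{e:exact} holds whenever $B=N_U$ is the normal cone operator of a closed linear subspace $U$. An exact operator is flat or has tame domain and range. This is the only restriction that exactness puts on the closures of the domain and the range (Theorem~\ref{t:sub}).
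\item We classify the exact normal cone operators, linear relations, and diagonal operators on $\ell^2$ with $0\in A0$ (Theorems~\ref{t:sets}, \ref{t:lin} and~\ref{t:diag}). For instance, if $K$ is a closed convex cone, then $N_K$ is exact precisely when $K$ is a linear subspace, is finitely generated, or is a finite intersection of closed half-spaces.
\end{enumerate}

The closest negative result known to us is \cite[Example~2.9]{Moursi}, where \eqref{e:exact} fails for the normal cone operators of a ball and a subspace. On the positive side, the exactness of diagonal operators on $\RR^n$ is the existence theorem of Minty \cite{Minty} and Rockafellar \cite{Rock} for monotone networks and their generalizations. For a bounded positive self-adjoint $A$ and $B=N_U$, identity \eqref{e:exact} amounts to $X=U+A^{-1}(U^\perp)$. This is the compatibility condition studied by Corach, Maestripieri and Stojanoff \cite{CMS}.

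Our proof adapts two known ideas. The first is von Neumann's observation that certain operator ranges can be rotated so as to meet only at the origin; see \cite{tES}, which also presents a Baire category argument of Israel for ranges of compact operators. The second, due to Zaj\'{\i}\v{c}ek \cite{Zaj} and Vesel\'y \cite{Ves}, is that the points at which a monotone operator has very large values lie on countably many Lipschitz surfaces. We prove the versions that we need.

\medskip
\emph{Organization and notation.} Section~\ref{s:thin} contains the geometric tools and Section~\ref{s:main} the main theorem. Exact operators are studied in Section~\ref{s:sub}, and the three classifications are in Section~\ref{s:class}. We write $\sigma_S$, $\iota_S$, $\rec S$ and $S^\ominus$ for the support function, indicator function, recession cone and polar cone of $S$, and $\Pj{S}$ for the projector. Balls are closed, and $\cone S=\RR_+S$. For standard results in convex analysis and monotone operator theory we refer to \cite{BC}.

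\section{Thick sets and thin sets}\label{s:thin}

A set is \emph{thick} if it is tame and its closed affine hull has finite codimension. A bounded closed convex set $K$ is \emph{small} if $K+F$ has empty interior for every finite-dimensional subspace $F$. A set is \emph{thin} if it is covered by countably many small sets. Subsets, translates and rotations of thin sets are thin.

\begin{lemma}\label{l:small}
Let $K\subseteq X$ be nonempty, bounded, closed and convex.
\begin{enumerate}
\item If $K$ is small, $F$ is a finite-dimensional subspace and $\eta>0$, then $\sigma_K(h)<\eta$ for some unit vector $h\in F^\perp$.
\item $K$ is small if and only if $\limsup_k\sigma_K(h_k)\le0$ for some orthonormal sequence $(h_k)$.
\item If $K$ is not small, then it is thick.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Otherwise the closed convex set $\Pj{F^\perp}K$ contains $F^\perp\cap\ball{0}{\eta}$ by separation. Then $\ball{0}{\eta}\subseteq K+F$, which is impossible.

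(ii): If $K$ is small, apply (i) inductively. If it is not, then $\ball{0}{\delta}\subseteq K+F$ for some $\delta>0$ and some finite-dimensional $F$, because we may enlarge $F$ to contain an interior point. Given an orthonormal sequence $(h_k)$, write $\delta h_k=x_k+z_k$ with $(x_k,z_k)\in K\times F$. The sequence $(z_k)$ is bounded, $\Pj{F}h_k\to0$, and $\delta\le\sigma_K(h_k)+\norm{z_k}\norm{\Pj{F}h_k}$. Hence $\liminf_k\sigma_K(h_k)\ge\delta$.

(iii): Take $F$ of least dimension such that $K+F$ has nonempty interior. After translating $K$, we may assume that $0\in K$ and $\ball{0}{\delta}\subseteq K+F$ for some $\delta>0$. Set $Y=\spn K=\cone(K-K)$.

Suppose that $Y\cap F\ne\{0\}$. Then $F=\RR u\oplus F'$ with $0\neq u=k_1-k_2$ and $k_1,k_2\in K$. Since $K$ is bounded, there is $m>0$ such that
\[
\ball{0}{\delta}\subseteq K+[-m,m]u+F'\subseteq(1+2m)K-m(k_1+k_2)+F'.
\]
This contradicts the choice of $F$. Thus $X=Y\oplus F$ algebraically. The projection onto $Y$ along $F$ maps $\ball{0}{\delta}$ into $K$, so it is continuous. Therefore $Y$ is closed and $Y\cap\ball{0}{\delta}\subseteq K$.
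\end{proof}

\begin{lemma}\label{l:dich}
The set $\dom A$ is thick or thin, and it is tame if it is finite-dimensional. Consequently:
\begin{enumerate}
\item If $\dom A$ is not tame, then it is thin and infinite-dimensional.
\item Every nonempty closed convex set is thick or thin.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_n$ be the closed convex hull of $\menge{y\in\ball{0}{n}}{Ay\cap\ball{0}{n}\ne\varnothing}$. These sets increase and cover $\dom A$. If they are all small, then $\dom A$ is thin.

Suppose that some $K_n$ is not small, or that $\dom A$ is finite-dimensional. For large $n$, the set $K_n$ is thick in the first case, by Lemma~\ref{l:small}(iii), and is nonempty and of bounded dimension in the second. In both cases the closed affine hulls of the $K_n$ are eventually constant, and hence equal to the closed affine hull $M$ of $\dom A$. Fix a large $n$. Since $\ri K_n\neq\varnothing$, it suffices to show that $\ri K_n\subseteq\dom A$.

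Let $z\in K_n$ and $\delta>0$ satisfy $M\cap\ball{z}{\delta}\subseteq K_n$. For $\lambda>0$, set $z_\lambda=\J{\lambda A}z$ and $z_\lambda^*=(z-z_\lambda)/\lambda\in Az_\lambda\cap(M-M)$. By monotonicity,
\[
\scal{y-z_\lambda}{z_\lambda^*}\le n(n+\norm{z_\lambda})
\]
for every $y$ in the set generating $K_n$, and hence for every $y\in K_n$. Taking the supremum over $y$ gives $\delta\norm{z^*_\lambda}\le n(n+\norm{z}+\lambda\norm{z_\lambda^*})$. So $z^*_\lambda$ stays bounded as $\lambda\downarrow0$, and $z_\lambda\to z$. The graph of $A$ is sequentially closed in the strong$\,\times\,$weak topology, whence $z\in\dom A$.

Item (i) is now immediate. For (ii), apply the result to the normal cone operator of the set.
\end{proof}

When $X$ is separable, $\OO(X)$ is a completely metrizable topological group in the strong operator topology. Its residual subsets are therefore dense.

\begin{proposition}\label{p:rot}
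Suppose that $X$ is separable and infinite-dimensional, and let $S_1,S_2\subseteq X$ be thin.
\begin{enumerate}
\item The set of $O\in\OO(X)$ with $S_1\cap OS_2\subseteq\{0\}$ is residual.
\item For all unit vectors $u,v$ there is $O\in\OO(X)$ with $Ov=u$ and $S_1\cap OS_2\subseteq\RR u$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Countably many half-spaces $\{\scal{\cdot}{e}\ge\gamma\}$, with $\norm e=1$ and $\gamma>0$, cover $X\smallsetminus\{0\}$. So it suffices to take nonempty small sets $K$ and $L$, with $K$ inside such a half-space, and to show that
\[
\mathcal M=\menge{O\in\OO(X)}{K\cap OL\ne\varnothing}
\]
is closed and has empty interior.

Let $O_k\to O$ and $x_k=O_ky_k$ with $(x_k,y_k)\in K\times L$. Along a subsequence, $x_k\rightharpoonup x\in K$ and $y_k\rightharpoonup y\in L$. For each $z\in X$ we have $\scal{x_k}{z}=\scal{y_k}{O_k^{-1}z}\to\scal{y}{O^{-1}z}$. Thus $x=Oy$, and $\mathcal M$ is closed.

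Now fix $O\in\OO(X)$, a finite-dimensional subspace $F_0$ and $\varepsilon\in\left]0,\pi/2\right[$. Set $F=OF_0+\RR e$ and $\eta=\tfrac12\gamma\sin\varepsilon$. Lemma~\ref{l:small}(i) provides unit vectors $h,g\in F^\perp$ with $\sigma_K(h)<\eta$ and $\sigma_{OL}(g)<\eta$. Choose $O_1\in\OO(X)$ that fixes $F$ pointwise and sends $g$ to $-h$. Let $O_2$ be the rotation through the angle $\varepsilon$ in the plane $\spn\{e,h\}$ that sends $-h$ to
\[
p=(\sin\varepsilon)e-(\cos\varepsilon)h.
\]
Set $O'=O_2O_1O$. Then $\sigma_{O'L}(p)=\sigma_{OL}(g)<\eta$, while $\scal{x}{p}\ge2\eta-\eta=\eta$ for $x\in K$. Hence $O'\notin\mathcal M$. Moreover, $\norm{O'z-Oz}\le\varepsilon\norm z$ for $z\in F_0$. As $F_0$ and $\varepsilon$ are arbitrary, $O$ is not an interior point of $\mathcal M$.

(ii): Set $H=\{u\}^\perp$ and choose $O_0\in\OO(X)$ with $O_0v=u$. If $K$ is small in $X$, then $\Pj{H}K$ is small in $H$, since $\Pj HK+F+\RR u=K+F+\RR u$. By (i), there is $O_1\in\OO(H)$ with $\Pj HS_1\cap O_1\Pj HO_0S_2\subseteq\{0\}$. Extend $O_1$ by $O_1u=u$ and take $O=O_1O_0$.
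\end{proof}

Proposition~\ref{p:rot} does not apply to thick values of an operator. All values can be thick even when the domain is thin and infinite-dimensional: an example is the subdifferential of $\norm{\cdot}_1$ on $\ell^2$. The next result handles this situation.

\begin{proposition}\label{p:line}
Suppose that $X$ is separable, that $\dom A$ is infinite-dimensional, and that $Ax$ is thick for every $x\in\dom A$. Let $a\in\dom A$ and $a^*\in X\smallsetminus Aa$. Then there is a unit vector $u$ such that
\begin{equation}\label{e:line}
\sigma_{Aa-a^*}(u)<0\qquad\text{and}\qquad\dom A\cap(a+\RR u)=\{a\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Pi_n$ be the projector onto the span of the first $n$ vectors of an orthonormal basis, and set
\[
S_n=\menge{x\in\dom A}{(\forall h\in X)\ \ \sigma_{Ax}(h)\ge\tfrac1n\norm h-n\norm{\Pi_nh}}.
\]
These sets increase, and we claim that they cover $\dom A$. Let $x\in\dom A$. By thickness, $x^*+(F^\perp\cap\ball0\delta)\subseteq Ax$ for some $\delta>0$, some finite-dimensional $F$ and some $x^*\in F$. With $c=\delta+\norm{x^*}$, we get
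\[
\sigma_{Ax}(h)\ge\delta\norm h-c\norm{\Pj Fh}\ge\big(\delta-c\norm{\Pj F(\Id-\Pi_n)}\big)\norm h-c\norm{\Pi_nh}.
\]
Since $\norm{\Pj F(\Id-\Pi_n)}\to0$, the claim follows.

For $x,y\in S_n$, monotonicity gives $\sigma_{Ax}(y-x)+\sigma_{Ay}(x-y)\le0$, and therefore
\[
\norm{x-y}\le n^2\norm{\Pi_n(x-y)}.
\]
This inequality extends to $\overline{S_n}$. It follows that
\[
Z_n=\menge{t(x-a)}{|t|\le n,\ x\in\overline{S_n}\cap\ball0n}
\]
is a Lipschitz image of a compact subset of $\RR^{n+1}$. Thus $Z_n$ is compact and has Hausdorff dimension at most $n+1$.

The set $Q=\menge{u\in X}{\sigma_{Aa-a^*}(u)\le-1}$ is closed and convex. It is nonempty because $a^*$ can be strictly separated from the closed convex set $Aa$. Suppose that no unit vector satisfies \eqref{e:line}. Then $Q\subseteq\bigcup_nZ_n$, and by Baire's theorem some $Z_n$ contains a nonempty relatively open subset of $Q$. Such a subset contains a homothetic copy of each simplex in $Q$. Hence $\spn Q$ is finite-dimensional.

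Fix $u_0\in Q$ and let $x\in\dom A$. By monotonicity, $\sigma_{Aa-a^*}(x-a)<+\infty$. By sublinearity, $su_0+x-a\in Q$ for large $s$. Thus $\dom A\subseteq a+\spn Q$, a contradiction.
\end{proof}

\section{The identity $\ran(\Id-T)=D\cap R$}\label{s:main}

An \emph{obstruction} for $(A,B)$ is a tuple
\[
(a,a^*,b,b^*,O)\in\dom A\times\ran A\times\dom B\times\ran B\times\OO(X)
\]
for which the following system has no solution:
\begin{equation}\label{e:sys}
(x,x^*)\in\gra A,\quad(y,y^*)\in\gra B,\quad x-a=O(y-b),\quad x^*-a^*=O(b^*-y^*).
\end{equation}
In that case $(b,b^*,a,a^*,O^{-1})$ is an obstruction for $(B,A)$, and $(a^*,a,b^*,b,-O)$ is one for $(A^{-1},B^{-1})$. With any tuple as above we associate the copy $B'$ of $B$ given by
\begin{equation}\label{e:copy}
\gra B'=\menge{\big(a+O(y-b),\,-a^*+O(y^*-b^*)\big)}{(y,y^*)\in\gra B}.
\end{equation}
Then $a\in\dom B'$ and $-a^*\in\ran B'$. Moreover,
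\begin{equation}\label{e:equiv}
\text{\eqref{e:sys} is solvable}\quad\Leftrightarrow\quad\zer(A+B')\ne\varnothing\quad\Leftrightarrow\quad\text{$T_{A,B'}$ has a fixed point.}
\end{equation}

\begin{proposition}\label{p:obs}
Suppose that $\dom A$ and $\dom B$ are thin and infinite-dimensional, and that $A$ and $B$ are not both flat. Then $(A,B)$ has an obstruction.
\end{proposition}

\begin{proof}
We first assume that $X$ is separable.

\textsc{Case 1:} There are $a\in\dom A$ and $b\in\dom B$ such that $Aa$ and $Bb$ are thin.

We may arrange that $Aa\times Bb\ne\ran A\times\ran B$. Indeed, if equality holds, then all values of $A$ and $B$ are thin, and by \eqref{e:flat} equality fails for some other pair $(a,b)$. Pick $(a^*,b^*)\in(\ran A\times\ran B)\smallsetminus(Aa\times Bb)$. By Proposition~\ref{p:rot}(i), applied twice, there is $O\in\OO(X)$ such that
\[
(\dom A-a)\cap O(\dom B-b)=\{0\}\qquad\text{and}\qquad(Aa-a^*)\cap O(b^*-Bb)\subseteq\{0\}.
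\]
For a solution of \eqref{e:sys}, the first relation forces $(x,y)=(a,b)$. The second then forces $(x^*,y^*)=(a^*,b^*)$. This contradicts $(a^*,b^*)\notin Aa\times Bb$.

\textsc{Case 2:} One of the operators has no nonempty thin value.

By symmetry, let it be $A$. By Lemma~\ref{l:dich}(ii), $Ax$ is thick for every $x\in\dom A$. A flat operator with thick values has finite-dimensional domain, so $A$ is not flat. Choose $a\in\dom A$ and $a^*\in\ran A\smallsetminus Aa$, and let $u$ be given by Proposition~\ref{p:line}.

Choose distinct points $b,b_1\in\dom B$ and $b^*\in Bb_1$, and set $v=(b_1-b)/\norm{b_1-b}$. By Proposition~\ref{p:rot}(ii), there is $O\in\OO(X)$ with $Ov=u$ and
\[
(\dom A-a)\cap O(\dom B-b)\subseteq\RR u.
\]
A solution of \eqref{e:sys} then has $(x,y)=(a,b)$, by \eqref{e:line}. Using \eqref{e:line} again, together with the monotonicity of $B$, we reach the contradiction
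\[
0>\scal{u}{x^*-a^*}=\scal{v}{b^*-y^*}\ge0.
\]

Now let $X$ be arbitrary. Cover $\dom A$ and $\dom B$ by countably many nonempty small sets, and for each of these choose an orthonormal sequence as in Lemma~\ref{l:small}(ii). Choose also countably many points of $\gra A$ and $\gra B$ which witness that both domains are infinite-dimensional and that one operator is not flat. Close the countable set of all vectors involved under rational linear combinations, $\J A$ and $\J B$. The closure $Y$ of the result is a separable subspace that is invariant under both resolvents.

Let $A_Y$ and $B_Y$ have graphs $\gra A\cap Y^2$ and $\gra B\cap Y^2$. By Minty's theorem they are maximally monotone on $Y$, with resolvents $\J A|_Y$ and $\J B|_Y$. They are not both flat, and their domains are infinite-dimensional. By Lemma~\ref{l:small}(ii), these domains are thin in $Y$. Hence $(A_Y,B_Y)$ has an obstruction $(a,a^*,b,b^*,O)$.

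Extend $O$ by the identity on $Y^\perp$ and define $B'$ by \eqref{e:copy}. Since
\[
\J{B'}z=a+O\Big(\J B\big(b+b^*+O^{-1}(z-a+a^*)\big)-b\Big),
\]
the nonexpansive operator $T'=T_{A,B'}$ maps $Y$ into $Y$. It has no fixed point in $Y$, by \eqref{e:equiv} applied to $(A_Y,B_Y)$. If $T'z=z$ for some $z\in X$, then $T'\Pj Yz\in Y$ and $\norm{T'\Pj Yz-z}\le\norm{\Pj Yz-z}$. This gives $T'\Pj Yz=\Pj Yz$, which is impossible. By \eqref{e:equiv}, the extended tuple is an obstruction for $(A,B)$.
\end{proof}

\begin{theorem}[rigidity]\label{t:main}
Suppose that $A$ and $B$ are not both flat, and that at least one of the following is true:
\begin{enumerate}
\item Neither $\dom A$ nor $\dom B$ is tame.
\item Neither $\ran A$ nor $\ran B$ is tame.
\end{enumerate}
Then $(A,B)$ has an obstruction. Consequently, there is a copy $B'$ of $B$ such that
\[
0\in(\dom A-\dom B')\cap(\ran A+\ran B')\qquad\text{but}\qquad0\notin\ran(\Id-T_{A,B'}).
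\]
\end{theorem}

\begin{proof}
Under (i), combine Lemma~\ref{l:dich}(i) and Proposition~\ref{p:obs}. Under (ii), apply the same argument to $(A^{-1},B^{-1})$. The last assertion follows from \eqref{e:copy} and \eqref{e:equiv}.
\end{proof}

\begin{corollary}[converse of Fact~\ref{f:flat}]\label{c:main}
Suppose that {\rm(i)} or {\rm(ii)} of Theorem~\ref{t:main} is true. Then \eqref{e:exact} holds for $(A,B')$ for every copy $B'$ of $B$ if and only if $A$ and $B$ are flat.
\end{corollary}

\begin{proof}
Use Theorem~\ref{t:main} for necessity and Fact~\ref{f:flat} for sufficiency.
\end{proof}

\begin{remark}
Let $X=\ell^2$.
\begin{enumerate}
\item One tame domain and one tame range may be enough, even if they belong to different operators. Let $A$ be compact, injective, positive and self-adjoint, and let $B=A^{-1}$. Neither $\ran A$ nor $\dom B$ is tame. Yet $D=R=X$ for every copy of $B$, and \eqref{e:exact} holds by Fact~\ref{f:near}.
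\item Passing to a copy cannot be avoided. Let $V$ be a closed subspace of infinite dimension and codimension. The pair $(\Pj V,N_V)$ satisfies the hypotheses of Theorem~\ref{t:main}, but $\Id-T=\Pj{V^\perp}+\tfrac12\Pj V$ is surjective.
\item Tameness alone does not imply \eqref{e:exact}. In \cite[Example~2.9]{Moursi}, all four sets are tame when the subspace is a line.
\end{enumerate}
\end{remark}

\section{The case $B=N_U$}\label{s:sub}

From now on,
\begin{equation}
\boxed{\text{$B=N_U$, where $U$ is a closed linear subspace of $X$.}}
\end{equation}
Then
\begin{equation}\label{e:TU}
\Id-T=\Pj{U^\perp}\J A+\Pj U(\Id-\J A)\qquad\text{and}\qquad D\cap R=\Pj{U^\perp}(\dom A)+\Pj U(\ran A).
\end{equation}
Hence $\Pj{U^\perp}a+\Pj Ua^*$ lies in $\ran(\Id-T)$ if and only if there is a solution of
\begin{equation}\label{e:P}
(x,x^*)\in\gra A,\qquad x\in a+U,\qquad x^*\in a^*+U^\perp.
\end{equation}
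So $A$ is exact if and only if \eqref{e:P} is solvable for all $U$ and all $(a,a^*)\in\dom A\times\ran A$. In particular, $A$ is exact if and only if $A^{-1}$ is.

We need one known inclusion and one consequence of Fenchel duality.

\begin{fact}\label{f:rec}
The sets $C=\overline{\dom A}$ and $E=\overline{\ran A}$ are convex, and $(\rec C)^\ominus\subseteq\rec E$.
\end{fact}

\begin{proof}
See \cite[Corollary~21.14]{BC} and \cite[Lemma~3.2]{BM}.
\end{proof}

Let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions on $X$. We call $f\in\Gamma_0(X)$ \emph{regular at} $a\in\dom f$ if one of the following is true:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\dom f$ is tame and $a\in\ri\dom f$.
\item $f=g+\iota_{a+K}$, where $g\in\Gamma_0(X)$ is continuous at $a$, and $K$ is a cone defined by finitely many continuous linear inequalities.
\end{enumerate}

\begin{lemma}\label{l:reg}
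If $f\in\Gamma_0(X)$ is regular at $a$ and $f^*$ is regular at $a^*$, then \eqref{e:P} with $A=\partial f$ is solvable for every $U$.
\end{lemma}

\begin{proof}
Replacing $f$ by $f(a+\cdot)-\scal{\cdot}{a^*}$, we may assume that $a=a^*=0$. We claim that
\begin{equation}\label{e:att}
(\exists x^*\in U^\perp)\qquad f^*(x^*)\le-\inf f(U).
\end{equation}
In case (a), $\cone(\dom f-U)$ is the sum of $U$ and a closed subspace of finite dimension or codimension. It is therefore a closed subspace, and \eqref{e:att} is Fenchel duality under the Attouch--Brezis condition \cite[Chapter~15]{BC}.

In case (b), Fenchel duality for $g$ and $\iota_{K\cap U}$ gives $y\in-(K\cap U)^\ominus$ with $g^*(y)=-\inf f(U)$. By Farkas' lemma, $(K\cap U)^\ominus=K^\ominus+U^\perp$. So $x^*=y+p\in U^\perp$ for some $p\in K^\ominus$, and $f^*(x^*)\le g^*(y)+\sigma_K(p)=g^*(y)$. This proves \eqref{e:att}.

By symmetry, there is $x\in U$ with $f(x)\le-\inf f^*(U^\perp)$. The Fenchel--Young inequality gives $\inf f(U)+\inf f^*(U^\perp)\ge0$. Thus $f(x)+f^*(x^*)\le0=\scal{x}{x^*}$, that is, $x^*\in\partial f(x)$.
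\end{proof}

\begin{theorem}[domains and ranges of exact operators]\label{t:sub}
Set $C=\overline{\dom A}$ and $E=\overline{\ran A}$.
\begin{enumerate}
\item If $A$ is exact, then $A$ is flat or both $\dom A$ and $\ran A$ are tame.
\item There is an exact maximally monotone operator whose domain and range have closures $C$ and $E$ if and only if $(C-C)\perp(E-E)$ or both $C$ and $E$ are tame. It can then be taken to be a subdifferential operator.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): If $X$ is finite-dimensional, use Lemma~\ref{l:dich}. Otherwise, let $V$ be a closed subspace of infinite dimension and codimension. Neither the domain nor the range of $N_V$ is tame. If the conclusion fails, Theorem~\ref{t:main} gives an obstruction $(a,a^*,b,b^*,O)$ for $(A,N_V)$. This says that \eqref{e:P} has no solution for $U=OV$.

(ii): Necessity follows from (i), since closures of tame sets are tame. If $(C-C)\perp(E-E)$, then $A$ is flat, and so it is itself an exact subdifferential operator. Suppose then that $C$ and $E$ are tame.

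For $S\in\{C,E\}$, fix $z\in\ri S$ and let $\mu$ be the Minkowski gauge of $S-z$. Set
\[
\varphi_S(x)=\begin{cases}\big(1-\mu(x-z)\big)^{-1},&\text{if $\mu(x-z)<1$;}\\ +\infty,&\text{otherwise.}\end{cases}
\]
Then $\varphi_S\in\Gamma_0(X)$ and $\dom\varphi_S=\ri S$. Moreover, $\varphi_S\ge1$, with equality on $z+\rec S$. Together with Fact~\ref{f:rec}, this gives
\[
0\in\dom\varphi_C^*\subseteq(\rec C)^\ominus\subseteq\rec E.
\]
Set $\psi=\varphi_E+\tfrac12\norm{\cdot}^2$ and $f=\varphi_C+\psi^*$. The function $\psi^*$ is finite and continuous. Hence $\dom f=\ri C$, and $f^*$ is the infimal convolution of $\varphi_C^*$ and $\psi$. It follows that
\[
\dom f^*=\dom\varphi_C^*+\ri E=\ri E.
\]
By Lemma~\ref{l:reg}, problem \eqref{e:P} for $\partial f$ is solvable for all $U$ and all $(a,a^*)\in\ri C\times\ri E$. So $\partial f$ is exact. The choices $U=\{0\}$ and $U=X$ show that $\dom\partial f=\ri C$ and $\ran\partial f=\ri E$.
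\end{proof}

In the separable case, if neither the domain nor the range is tame, then \eqref{e:exact} fails for a typical subspace, and it fails on a dense set.

\begin{proposition}\label{p:dense}
Suppose that $X$ is separable, that $A$ is not flat, and that neither $\dom A$ nor $\ran A$ is tame. Let $V$ be a closed subspace of infinite dimension and codimension. Then, for a residual set of $O\in\OO(X)$ and $U=OV$, the set $(D\cap R)\smallsetminus\ran(\Id-T)$ is dense in $D\cap R$.
\end{proposition}

\begin{proof}
Suppose that $\gra A$ contains a product $S\times S^*$ of nonempty relatively open subsets of $\dom A$ and $\ran A$. Then $(S-S)\perp(S^*-S^*)$. Since $\overline{\dom A}$ and $\overline{\ran A}$ are convex, they have the same closed affine hulls as $S$ and $S^*$. So $A$ is flat, contrary to assumption.

Hence there is a dense sequence $(a_n,a_n^*)$ in $\dom A\times\ran A$ that avoids $\gra A$. By Lemma~\ref{l:dich} and Proposition~\ref{p:rot}(i), a residual set of $O$ satisfies
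\[
(\forall n)\qquad(\dom A-a_n)\cap OV=\{0\}=(\ran A-a_n^*)\cap OV^\perp.
\]
For such $O$, problem \eqref{e:P} is unsolvable for every $(a_n,a_n^*)$. The points $\Pj{U^\perp}a_n+\Pj Ua_n^*$ thus lie outside $\ran(\Id-T)$, and by \eqref{e:TU} they are dense in $D\cap R$.
\end{proof}

We close the section with an explicit instance of Theorem~\ref{t:sub}(i). It shows that the formula for two subspaces in \cite[Example~2.3]{Moursi} does not survive the addition of one linear inequality.

\begin{example}
Let $X=\ell^2\times\ell^2$, let $p=(1/k)_{k\ge1}$, and define $\Lambda\colon\ell^2\to\ell^2$ by $\Lambda s=(s_k/k)_{k\ge1}$. Set $K=\menge{(s,0)}{\scal sp\le0}$ and $U=\gra\Lambda$. Then \eqref{e:exact} fails for $(N_K,N_U)$.
\end{example}

\begin{proof}
Take $a=(-p,0)\in K$ and $a^*=(p,0)\in N_K(0)$. We have $K\cap(a+U)=\{a\}$, $N_K(a)=\{0\}\times\ell^2$ and $U^\perp=\menge{(-\Lambda t,t)}{t\in\ell^2}$. A solution of \eqref{e:P} would give $p\in\ran\Lambda$, which is false.
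\end{proof}

\section{Normal cones, linear relations and diagonal operators}\label{s:class}

We begin with a reduction to finite dimensions.

\begin{lemma}\label{l:split}
Let $Y$ be a closed subspace of $X$, and identify $X$ with $Y\times Y^\perp$.
\begin{enumerate}
\item If $A=A_0\times A_1$ is exact, then $A_0$ is exact on $Y$.
\item Suppose that $Y$ is finite-dimensional and contains $\dom A$ (respectively $\ran A$). Then $A=A_0\times N_{\{0\}}$ (respectively $A=A_0\times0$) with $A_0$ maximally monotone on $Y$, and $A$ is exact if and only if $A_0$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Given $U\subseteq Y$ and data for $A_0$, append any data for $A_1$, solve \eqref{e:P} in $X$, and project the solution onto $Y$.

(ii): By inversion, we may assume that $\dom A\subseteq Y$. Maximality gives $Ax=Ax+Y^\perp$ for all $x$, and the product form follows. Suppose that $A_0$ is exact, and let $U$, $a$ and $a^*$ be given. Solve \eqref{e:P} for $A_0$ with the subspace $U\cap Y$ and the data $(a,\Pj Ya^*)$. The solution satisfies $x\in a+U$ and
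\[
x^*-a^*\in(U\cap Y)^\perp=U^\perp+Y^\perp,
\]
where the sum is closed because $Y^\perp$ has finite codimension. Adding a suitable element of $Y^\perp$ to $x^*$ solves \eqref{e:P} for $A$. The converse is (i).
\end{proof}

We say that a closed convex set $C$ \emph{has closed cones} if $\cone(C-x)$ is closed for every $x\in C$. Polyhedra and closed subspaces have this property, and finite intersections preserve it. A closed convex subset of $\RR^n$ is \emph{boundedly polyhedral} if it meets every polytope in a (possibly empty) polytope. The next lemma goes back to Klee \cite{Klee}; we include a short proof.

\begin{lemma}\label{l:klee}
A closed convex set $C\subseteq\RR^n$ with closed cones is boundedly polyhedral.
\end{lemma}

\begin{proof}
It suffices to show that $C$ is a polytope when it is compact. We use induction on $n$, the case $n\le1$ being clear. Let $x\in C$ and $K=\cone(C-x)$. Given $u\in K$, take $t>0$ with $x+2tu\in C$. Then $\cone(K-u)=K+\RR u=\cone(C-x-tu)$, so $K$ has closed cones.

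By induction, $K$ meets each facet of $[-1,1]^n$ in a polytope. Hence $K\cap[-1,1]^n$ is a polytope. Scaling its finitely many vertices, we get $K\cap[-\varepsilon,\varepsilon]^n\subseteq C-x$ for some $\varepsilon>0$. Thus $C$ agrees with $x+K$ near $x$, and has no extreme point there except possibly $x$. By compactness, $C$ has finitely many extreme points.
\end{proof}

\begin{fact}[Fonf]\label{f:fonf}
Let $Z$ be an infinite-dimensional Banach space in which the unit ball of every finite-dimensional subspace is a polytope. Then $Z$ contains an isomorphic copy of $c_0$. In particular, $Z$ is not reflexive.
\end{fact}

\begin{proof}
See \cite{Fonf}.
\end{proof}

\begin{theorem}[normal cone operators]\label{t:sets}
Let $C\subseteq X$ be nonempty, closed, convex and not affine. Then $N_C$ is exact if and only if $C=C_0$ or $C=C_0+Y^\perp$, where $Y$ is a finite-dimensional subspace and $C_0\subseteq Y$ is a closed convex set with the following two properties:
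\begin{enumerate}
\item $C_0$ is boundedly polyhedral.
\item Every linear functional that attains its maximum on $C_0$ also attains its maximum on every nonempty intersection of $C_0$ with an affine subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
``$\Leftarrow$'': By Lemma~\ref{l:split}(ii), we may assume that $X=Y$ and $C=C_0$. Let $a\in C$ and $a^*\in\ran N_C$. By (ii), $\scal{\cdot}{a^*}$ attains its maximum on $C\cap(a+U)$ at some $x$. By (i), $K=\cone(C-x)$ is polyhedral. Hence $a^*\in(K\cap U)^\ominus=N_C(x)+U^\perp$, which solves \eqref{e:P}.

``$\Rightarrow$'': We first show that $C$ has closed cones. Let $a\in C$ and $u\notin\cone(C-a)$. Then $a^*=a+u-\Pj C(a+u)$ lies in $\ran N_C$, and $\scal{u}{a^*}\ge\norm{a^*}^2>0$. Solve \eqref{e:P} with $U=\RR u$. The solution has $x=a+tu$ with $t\le0$, and $\scal{u}{x^*}>0$. Since $0\ge\scal{a-x}{x^*}=-t\scal{u}{x^*}$, we get $t=0$. So $x^*\in N_C(a)$, and $u$ is not in the closure of $\cone(C-a)$.

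By Theorem~\ref{t:sub}(i), $C$ and $\ran N_C$ are tame. Suppose that neither is finite-dimensional. Then both are thick. So there are $z\in C$, $z^*\in\ran N_C$, $\delta>0$ and an infinite-dimensional closed subspace $W\perp z^*$ such that
\[
(\forall h\in W\cap\ball0\delta)\qquad z+h\in C\quad\text{and}\quad z^*+h\in\ran N_C.
\]
Set $K=W\cap(C-z)\cap(z-C)$. For $h$ as above, $h\in K$ and $\sigma_K(h)\le\sigma_{C-z}(z^*+h)<+\infty$. By the uniform boundedness principle, $K$ is bounded. Thus $K$ is the unit ball of an equivalent norm on $W$. It has closed cones, so its finite-dimensional sections are polytopes by Lemma~\ref{l:klee}. This contradicts Fact~\ref{f:fonf}.

Therefore $C$ or $\ran N_C$ lies in a finite-dimensional subspace $Y$. By Lemma~\ref{l:split}(ii), $C$ has the asserted form with $C_0=C\cap Y$, and $N_{C_0}$ is exact on $Y$. Property (i) follows from Lemma~\ref{l:klee}. Property (ii) holds because a solution $x$ of \eqref{e:P} for $N_{C_0}$ maximizes $\scal{\cdot}{a^*}$ on $C_0\cap(a+U)$.
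\end{proof}

\begin{corollary}
Let $C\subseteq X$ be nonempty, closed and convex.
\begin{enumerate}
\item If $C$ is bounded, then $N_C$ is exact if and only if $C$ is the convex hull of a finite set.
\item If $C$ is a cone, then $N_C$ is exact if and only if $C$ is a linear subspace, is finitely generated, or is a finite intersection of closed half-spaces.
\end{enumerate}
\end{corollary}

\begin{proof}
Affine sets are covered by Fact~\ref{f:flat}. For the others, apply Theorem~\ref{t:sets}. A boundedly polyhedral set that is bounded or is a cone is a polyhedron, and a linear functional that is bounded above on a nonempty polyhedron attains its maximum there.
\end{proof}

A linear subspace is tame precisely when it is closed and has finite dimension or finite codimension.

\begin{theorem}[linear relations]\label{t:lin}
Suppose that $\gra A$ is a linear subspace and that $A$ is not flat. Then $A$ is exact if and only if $A$ is $3^*$ monotone and both $\dom A$ and $\ran A$ are tame.
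\end{theorem}

\begin{proof}
In view of Theorem~\ref{t:sub}(i), we may assume that $Y=\dom A$ and $Z=\ran A$ are tame. Maximal monotonicity and linearity give $A0=Y^\perp$ and $A^{-1}0=Z^\perp$. With $W=Y\cap Z$, it follows that
\[
X=W\oplus Z^\perp\oplus Y^\perp\qquad\text{and}\qquad A=L\times0\times N_{\{0\}},
\]
where $L$ is a monotone linear bijection of $W$. Its graph is closed, so $L$ and $L^{-1}$ are bounded. A bounded monotone linear operator is $3^*$ monotone if and only if it is cocoercive (see \cite{BH} or \cite[Proposition~25.16]{BC}). Hence $A$ is $3^*$ monotone if and only if $L$ is strongly monotone.

Suppose that $A$ is exact. By Lemma~\ref{l:split}(i) and \eqref{e:P} with $a=0$,
\begin{equation}\label{e:comp}
\Pj UL(U)=U\qquad\text{for every closed subspace $U\subseteq W$.}
\end{equation}
Taking lines for $U$, we see that $\scal{x}{Lx}>0$ for $x\ne0$. If $L$ is not strongly monotone, there are unit vectors $y_k$ with $\scal{y_k}{Ly_k}\to0$. Then $(L+L^*)y_k\to0$, and $y_k\rightharpoonup0$ because $L+L^*$ is injective. So $\scal{x}{Lx}$ has infimum $0$ on the unit sphere of every closed finite-codimensional subspace of $W$. Choose inductively unit vectors $x_k$, orthogonal to $x_j$, $Lx_j$ and $L^*x_j$ for $j<k$, with $\scal{x_k}{Lx_k}\le1/k$. On their closed span $U$, the operator $\Pj UL$ is diagonal and compact. This contradicts \eqref{e:comp}.

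Conversely, suppose that $L$ is strongly monotone. Set $\widetilde A=N_{\{0\}}$ if $Y$ is finite-dimensional. Otherwise, set $\widetilde A=0$ if $Z$ is finite-dimensional, and $\widetilde A=L\times\Id_{W^\perp}$ in the remaining case, in which $W^\perp$ is finite-dimensional. In all cases $\J A-\J{\widetilde A}$ has finite rank. The range of $\Id-T_{\widetilde A,N_U}$ is $U$, $U^\perp$ or $X$, respectively, the last by the Lax--Milgram theorem. By \eqref{e:TU}, $\Id-T$ is a finite-rank perturbation of a bounded linear operator with closed range. So its range is closed, and \eqref{e:exact} follows from Fact~\ref{f:near} and \eqref{e:range}.
\end{proof}

Our last result determines which diagonal operators on $\ell^2$ with $0\in A0$ retain the existence property found by Minty and Rockafellar in $\RR^n$. In this class, the necessary condition of Theorem~\ref{t:sub}(i) is also sufficient.

\begin{theorem}[diagonal operators]\label{t:diag}
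Let $X=\ell^2$ and $f(x)=\sum_if_i(x_i)$, where $f_i\in\Gamma_0(\RR)$ and $f_i\ge f_i(0)=0$. Then $\partial f$ is exact if and only if it is flat or both $\dom\partial f$ and $\ran\partial f$ are tame.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:sub}(i) and Fact~\ref{f:flat}, only the sufficiency of tameness needs proof. The conjugate $f^*(x^*)=\sum_if_i^*(x_i^*)$ has the same form as $f$, and $\gra\partial f$ consists of the pairs in $\ell^2\times\ell^2$ with $x_i^*\in\partial f_i(x_i)$ for all $i$. The closed affine hull of $\dom\partial f$ is the coordinate subspace $\ell^2(I)$, where $I=\menge{i}{\dom\partial f_i\ne\{0\}}$. The analogous statement holds for the range.

If either hull is finite-dimensional, Lemma~\ref{l:split}(ii) reduces the problem to finitely many coordinates. So we may assume, allowing a finite index set, that the domain and the range are thick. By Lemma~\ref{l:reg} and symmetry, it suffices to show that $f$ is regular at each $a\in\dom\partial f$.

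Choose $z\in\dom\partial f$ and $\delta>0$ with $\ell^2(I)\cap\ball z\delta\subseteq\dom\partial f$. Choose a finite set $I_0$ of indices that contains the complement of $I$ and satisfies $\sum_{i\notin I_0}|a_i-z_i|^2<\delta^2$. For $x$ near $a$, the vector with coordinates $z_i$ on $I_0$ and $x_i$ elsewhere lies in $\dom\partial f$. So the lower semicontinuous convex function $x\mapsto\sum_{i\notin I_0}f_i(x_i)$ is finite near $a$, and hence continuous at $a$.

Let $i\in I_0$. If $a_i$ is an endpoint of $\dom f_i$, continue $f_i$ affinely beyond $a_i$ with a slope taken from $\partial f_i(a_i)$. In every case we obtain $f_i=g_i+\iota_{a_i+K_i}$, where $g_i\in\Gamma_0(\RR)$ is continuous at $a_i$ and $K_i\in\{\RR,\RR_+,\RR_-,\{0\}\}$. Summing, we see that $f$ satisfies condition (b) in the definition of regularity.
\end{proof}

\begin{example}
Let $1\le p<+\infty$ and set $f(x)=\sum_i|x_i|^p$ on $\ell^2$. Then $\partial f$ is exact if and only if $p=2$.
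\end{example}

\begin{proof}
For $p=2$, the domain and the range of $\partial f$ equal $\ell^2$. For $p<2$ the domain, and for $p>2$ the range, is a proper dense linear subspace. In those cases $\partial f$ is not flat, and Theorem~\ref{t:diag} applies.
\end{proof}

\end{document}
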